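\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{proc}{Algorithm}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathbb U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\convP}{\overset{p}{\longrightarrow}}
\newcommand{\convL}{\overset{L}{\longrightarrow}}

\title{How Many Distinct Covariate Values Does\\ Self-induced Smoothing Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

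\begin{document}
\maketitle

\begin{abstract}
The theory of the maximum rank correlation estimator, and of its self-induced smoothing by Zhang, Jin, Shao and Ying, assumes a continuous covariate. We ask how far this can be relaxed. Let $n$ observations share $K$ distinct covariate vectors of fixed dimension, and let the errors have finite Fisher information. For every design with bounded second moments and most values of the coefficient, the error is at least of order
\[
\max\{n^{-1/2},\,(nK)^{-1/3},\,K^{-2}\}.
\]
This holds for a uniformly chosen maximizer of the rank correlation and for the farthest near-maximizer of its smoothed version. Moreover, the quadratic expansion behind the usual theory can hold on a set of positive measure only if $K/\sqrt n\to\infty$. Both results are sharp. For a strictly increasing transformation, replicating $K\to\infty$ points drawn from a compactly supported Lipschitz density attains the rate. When $K/\sqrt n\to\infty$, this design retains asymptotic normality, consistent variance estimation and convergence of the variance iteration. When $n^{1/3}\ll K\ll n^{1/2}$, smoothing at scale $n^{-1/2}$ leaves it with a cube-root limit, whereas smoothing at scale $n^{-1/3}$ restores root-$n$ inference.
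\end{abstract}

\section{Introduction}

Let a response $Y$ depend on a covariate vector $X\in\R^{d+1}$ through the transformation model
\begin{equation}\label{model}
Y=H(X'\beta+\varepsilon),\qquad \beta=\beta(\theta)=(\theta',1)',
\end{equation}
in which $H$ is nondecreasing, $\varepsilon$ is independent of $X$, and neither $H$ nor the law of $\varepsilon$ is specified. Linear regression, accelerated failure times, proportional hazards and proportional odds all fit this form.

Han (1987) estimated $\theta$ by maximizing the rank correlation
\begin{equation}\label{han}
\frac1{n(n-1)}\sum_{i\ne j}I[Y_i>Y_j]\,I[X_i'\beta(\theta)>X_j'\beta(\theta)].
\end{equation}
Sherman (1993) showed that this step function is asymptotically quadratic near the true value, and deduced that the maximum rank correlation estimator (MRCE) is root-$n$ normal. Subbotin (2007) bounded the errors of its normal and bootstrap approximations. Fan, Han, Li and Zhou (2020) allowed the dimension to grow.

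A step function has no Hessian from which to compute a standard error. Building on Brown and Wang (2005), Zhang, Jin, Shao and Ying (2013) convolved \eqref{han} with a normal law on the scale of the estimator's own error. They proved that the smoothed estimator (SMRCE) is equivalent to the MRCE, that its sandwich variance is consistent, and that an iteration equating the smoothing covariance with the sandwich converges. The user has no bandwidth to choose.

These results assume that one covariate is continuous given the others, so the sample has $n$ distinct covariate vectors. In replicated experiments, or with covariates that describe a region or an institution, the number $K$ of distinct vectors is far smaller. Self-induced smoothing might seem well suited to such data, since it produces a smooth criterion for any design. But its bandwidth is set by the sampling error, and need not be wide enough to connect the design points.

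This paper shows that the dividing line is $K\asymp\sqrt n$. We prove a lower bound of order
\begin{equation}\label{rho}
\rho(n,K)=\max\{n^{-1/2},(nK)^{-1/3},K^{-2}\}=
\begin{cases}
n^{-1/2},&K\ge n^{1/2},\\
(nK)^{-1/3},&n^{1/5}\le K\le n^{1/2},\\
K^{-2},&K\le n^{1/5},
\end{cases}
\end{equation}
on the accuracy with which the criterion locates $\theta$. It holds on average over $\theta$, however the design points are placed and replicated, provided second moments are bounded and the errors have finite Fisher information. For the smoothed criterion it concerns the set of near-maximizers. A randomly grouped design attains \eqref{rho}, and satisfies all three conclusions of Zhang et al.\ as soon as $K/\sqrt n\to\infty$. The same design shows that self-induced smoothing can lose a power of $n$ against a wider bandwidth.

For a fixed discrete covariate law, sign restrictions are known to determine in general only a set of coefficients; see Komarova (2013) for binary choice. The closest precedent we know for a threshold in the resolution of a design is Tang, Banerjee and Kosorok (2012), on current status data. There a coarse grid gives a normal limit and a fine grid a cube-root limit. Here the order is reversed. Our upper bounds use the methods of Nolan and Pollard (1987), Kim and Pollard (1990) and Sherman (1993). As in the small bandwidth asymptotics of Cattaneo, Crump and Jansson (2014), the degenerate part of a U-statistic competes with its linear part. The lower bound applies Le Cam's testing argument to the subsample that the criterion uses locally. We know of no earlier bound for the MRCE in terms of $K$.

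Section 2 states and proves the main results. Section 3 treats covariates on a grid and censored responses, and Section 4 discusses what remains open. Supporting lemmas are proved in the Appendix.

\section{Main Results}

We define the procedures in Subsection 2.1, state the bounds and limit laws in Subsection 2.2, and prove them in Subsection 2.3.

\subsection{Methods}

The parameter space $\Theta$ is a bounded open cube in $\R^d$, with $d\ge1$ fixed. The true value is $\theta_0$, and $\beta_0=\beta(\theta_0)$. Let $Z_i$ be the first $d$ components of $X_i$. Write $X_{ij}=X_i-X_j$, $Z_{ij}=Z_i-Z_j$ and $H_{ij}=\sgn(Y_i-Y_j)$, with $\sgn0=0$. Put
\[
Q_n(\theta)=\frac1{4n(n-1)}\sum_{i\ne j}H_{ij}\sgn\{X_{ij}'\beta(\theta)\},\qquad
Q_{ni}(\theta)=\frac1{2n}\sum_jH_{ij}\sgn\{X_{ij}'\beta(\theta)\}.
\]
These functions jump only on the hyperplanes
\[
\Pi_{ij}=\{\theta:X_{ij}'\beta(\theta)=0\},\qquad Z_{ij}\ne0.
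\]
Up to an additive constant, \eqref{han} equals $Q_n$ off the hyperplanes and is at most $Q_n$ on them. A value of $Q_n$ on a hyperplane is the average of its values on two adjoining open cells. Hence every maximizer of \eqref{han} maximizes $Q_n$, and the two sets of maximizers have the same positive volume.

For $\Sigma$ positive definite or zero, define
\[
\tilde Q_n(\theta;\Sigma)=E_\omega Q_n(\theta+\omega),\qquad \omega\sim N(0,\Sigma/n),
\]
and define $\tilde Q_{ni}$ likewise. We call $(\|\Sigma\|/n)^{1/2}$ the bandwidth. An MRCE $\hat\theta_n$ maximizes $Q_n$ over $\Theta$, and an SMRCE $\tilde\theta_n$ maximizes $\tilde Q_n$. The sandwich of Zhang et al.\ (2013) is
\[
\hat D_n(\theta,\Sigma)=\hat A_n^{-1}\hat V_n\hat A_n^{-1},\qquad
\hat A_n=\nabla^2\tilde Q_n,\qquad
\hat V_n=\frac1n\sum_i(\nabla\tilde Q_{ni})^{\otimes2}.
\]

\begin{proc}[Zhang et al., 2013]
Start from $\Sigma^{(0)}=I$ and iterate $\Sigma^{(k)}=\hat D_n(\hat\theta_n,\Sigma^{(k-1)})$. Report the SMRCE for the final matrix, and use that matrix divided by $n$ as its covariance.
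\end{proc}

To measure how well the criterion locates $\theta_0$, set
\[
\cM_n(\Sigma,\delta)=\Big\{\theta\in\Theta:\tilde Q_n(\theta;\Sigma)\ge\sup_\Theta\tilde Q_n(\cdot\,;\Sigma)-\delta\Big\},\qquad
\cE_n(\Sigma,\delta)=\sup_{\theta\in\cM_n(\Sigma,\delta)}|\theta-\theta_0|.
\]
The usual root-$n$ theory for M-estimators allows any tolerance $\delta=o(1/n)$.

\begin{remark}
The following informal count explains the middle term of \eqref{rho}. Each observation takes part in fewer than $K$ distinct hyperplanes. On a typical ball of radius $r$, the increments of $Q_n$ therefore involve about $nKr$ observations at most. These can resolve a change of size $r$ in $\theta$ only if $nKr\cdot r^2\gtrsim1$.
\end{remark}

\subsection{Large-sample properties}

The lower bounds hold for any nondecreasing $H$ under two assumptions.

\begin{assumption}
The errors are i.i.d.\ and independent of the covariates. Their distribution function $F$ has an absolutely continuous density $f$ with $I_f=\int(f')^2/f<\infty$.
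\end{assumption}

\begin{assumption}
The array $(X_1,\dots,X_n)$ is fixed or random, with a law that may depend on $n$ but not on $\theta_0$. It contains at most $K=K_n$ distinct vectors, and $n^{-1}\sum_iE|Z_i|^2$ is bounded.
\end{assumption}

\begin{thm}\label{lower}
Let Assumptions 1 and 2 hold. Fix $\alpha>0$ and a positive definite matrix $S$. There is $c>0$ such that, for all large $n$,
\[
\int_\Theta P_{\theta_0}(\mathrm{err}_n<c\,r_n)\,d\theta_0\le\alpha
\]
in each of the following cases.
\begin{enumerate}
\item[(i)] $\mathrm{err}_n=|\hat\theta_n-\theta_0|$, with $\hat\theta_n$ drawn uniformly from the maximizers of $Q_n$, and $r_n=\rho(n,K)$.
\item[(ii)] $\mathrm{err}_n=\cE_n(S,\delta)$, with $\delta=n^{-1}\exp\{-(\sqrt n/K)^{1/2}\}$, and $r_n=\rho(n,K)$.
\item[(iii)] $\mathrm{err}_n=\cE_n(nh^2S,\delta)$, with $\delta=n^{-1}\exp\{-(Kh)^{-1/2}\}$, and $r_n=n^{-1/2}(Kh)^{-1/3}$. Here $h=h_n\ge n^{-1/2}$ is deterministic and $Kh\to0$.
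\end{enumerate}
\end{thm}

When $K=o(\sqrt n)$, the tolerance in (ii) is $o(1/n)$, so the usual root-$n$ conclusion fails for every design. When $K\le n^{1/2-a}$ for some $a>0$, the tolerance is smaller than any power of $1/n$.

The proofs of Zhang et al.\ start from Sherman's expansion. It implies that, for each fixed $u\in\R^d$,
\begin{equation}\label{quad}
n\{Q_n(\theta_0+u/\sqrt n)-Q_n(\theta_0)\}=u'W_n+\tfrac12u'Au+o_p(1),
\end{equation}
with $W_n=O_p(1)$ and $A$ a negative definite matrix. The next theorem excludes this even when $K$ is a large multiple of $\sqrt n$.

\begin{thm}\label{necessary}
Let Assumptions 1 and 2 hold. Suppose \eqref{quad} holds under $P_{\theta_0}$ for every $\theta_0$ in a subset of $\Theta$ of positive measure, where $A$ and $W_n$ may depend on $\theta_0$. Then $K/\sqrt n\to\infty$.
\end{thm}

We now give a design for which both theorems are sharp.

\begin{assumption}
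$H$ is strictly increasing, and $g$ is a Lipschitz probability density on $\R^{d+1}$ with compact support.
\end{assumption}

In the \emph{grouped design}, $K\to\infty$ points are drawn independently from $g$ and each is used for $N$ observations, so that $n=KN$. Probabilities include the draw of the points. The case $N=1$ is ordinary random sampling. Let $g_0(z,\tau)=g(z,\tau-z'\theta_0)$. Writing $z$ for the first $d$ components of $x$, define
\begin{gather*}
p(w)=\iint g_0(z,\tau)g_0(z-w,\tau)\,dz\,d\tau,\qquad
b(x)=\int w\,g_0(z-w,x'\beta_0)\,dw,\\
A=-\Big(\int f^2\Big)\int ww'p(w)\,dw,\qquad
V=\frac13\int b(x)^{\otimes2}g(x)\,dx,\qquad D=A^{-1}VA^{-1},\\
e_i=2F(\varepsilon_i)-1,\qquad W_n=n^{-1/2}\sum_ie_i\,b(X_i).
\end{gather*}
The matrix $A$ is negative definite because $p$ is continuous and $p(0)>0$. Under $g$, the vector $b(X)$ equals $Z-E(Z\mid X'\beta_0)$ times the density of the index, so $V$ is positive definite. These are the matrices of the usual theory for sampling from $g$.

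\begin{thm}\label{upper}
Consider the grouped design under Assumptions 1 and 3, at any $\theta_0\in\Theta$. Let $\Sigma$ be fixed, and positive definite or zero.
\begin{enumerate}
\item[(i)] $\cE_n(\Sigma,1/n)=O_p\{\rho(n,K)\}$.
\item[(ii)] If $K/\sqrt n\to\infty$, then \eqref{quad} holds, and
\[
\sqrt n(\tilde\theta_n-\theta_0)=-A^{-1}W_n+o_p(1)\convL N(0,D).
\]
For positive definite $\Sigma$, $\hat D_n(\hat\theta_n,\Sigma)\convP D$. With probability tending to one, the matrices in Algorithm 1 converge to a limit $\Sigma_n^*$. This limit satisfies $\Sigma_n^*\convP D$, and its SMRCE has the same expansion.
\end{enumerate}
\end{thm}

At and below the threshold a second random term appears. Let $\mathbb B$ be the continuous centered Gaussian field on $\R^d$ with $\mathbb B(0)=0$ and
\[
E\{\mathbb B(u)-\mathbb B(\tilde u)\}^2=\frac13\int|w'(u-\tilde u)|\,p(w)\,dw.
\]
Let $\mathcal C$ be the maximizer of $\mathbb B(u)+u'Au/2$. It exists and is unique almost surely (Kim and Pollard, 1990, Lemmas 2.5 and 2.6).

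\begin{thm}\label{cube}
Consider the grouped design under Assumptions 1 and 3, with $K/n^{1/5}\to\infty$ and $K/\sqrt n\to\lambda\in[0,\infty)$. Let $\Sigma$ be zero, or any data-dependent smoothing matrix with bandwidth $o_p\{(nK)^{-1/3}\}$. Then
\[
(nK)^{1/3}(\tilde\theta_n-\theta_0)\convL\mathcal C+\lambda^{1/3}\mathcal N,
\]
where $\mathcal N\sim N(0,D)$ is independent of $\mathcal C$. If $\lambda=0$, this includes every fixed $\Sigma$.
\end{thm}

\begin{remark}
For $d=1$, $\mathcal C$ is a multiple of Chernoff's variable, which is not normal (Groeneboom, 1989). By Cram\'er's decomposition theorem, the limit is then non-normal for every finite $\lambda$.
\end{remark}

In Algorithm 1 the bandwidth is also the largest reported standard error. The next result shows that no amount of iteration can bring both it and the true error below the cube-root scale.

\begin{corollary}\label{self}
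For the design and range of $K$ in Theorem \ref{cube}, let $\tilde\theta_n$ be an SMRCE for an arbitrary data-dependent matrix, with bandwidth $\hat h$. Then
\[
\lim_{a\downarrow0}\limsup_{n\to\infty}P\big\{|\tilde\theta_n-\theta_0|+\hat h\le a(nK)^{-1/3}\big\}=0.
\]
\end{corollary}

A bandwidth much larger than the standard error does better.

\begin{thm}\label{wide}
Consider the grouped design under Assumptions 1 and 3. Let $\Sigma=nh^2S$, with $S$ fixed and positive definite and $h$ deterministic. If $n^{-1/2}\le h\le n^{-1/3}$ and $Kh\to\infty$, then
\[
\sqrt n(\tilde\theta_n-\theta_0)\convL N(0,D),\qquad \hat D_n(\tilde\theta_n,\Sigma)\convP D.
\]
\end{thm}

\begin{remark}
In this range of bandwidths, Theorems \ref{lower}(iii) and \ref{wide} place the threshold for root-$n$ accuracy at $h\asymp1/K$. For example, let $K\asymp n^{2/5}$. Any self-induced procedure has error or standard error at least of order $n^{-7/15}$. The choice $h=n^{-1/3}$ gives valid intervals of length $O_p(n^{-1/2})$, with the same asymptotic variance as if all $n$ covariate vectors were distinct.
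\end{remark}

\subsection{Proofs}

The letters $C$ and $c_0$ denote positive constants that do not depend on $n$ or $K$ and may change from line to line.

For the lower bounds, fix $\vartheta\in\R^d$ and $R>0$, and let
\[
\nu_i(s)=n^{-1}\#\{j:Z_{ij}\ne0,\ \dist(\vartheta,\Pi_{ij})\le s\}.
\]
Call observation $i$ \emph{inactive} if
\begin{equation}\label{inactive}
\nu_i(R)=0\quad\text{and}\quad\nu_i(s)\le\frac{s^2}{KR^2}\ \text{ for all }s>R.
\end{equation}
Let $\cI=\cI(\vartheta,R)$ be the set of the remaining, \emph{active}, observations. It depends only on the covariates. If $|t-\vartheta|\le R$, then $Q_n(t)-Q_n(\vartheta)$ involves only active responses. The second condition in \eqref{inactive} will control the tails of the smoothing kernel.

Fix a unit vector $\iota$ and put $\vartheta_j=\vartheta+2jr\iota$ for $j=1,\dots,M$, where $2Mr\le1$. The open balls $B_j$ of radius $r$ about these points are disjoint. They lie in the open ball $B$ of radius $3Mr$ about $\vartheta$. Let $\Theta^+$ be the set of points within distance one of $\Theta$. Lemma \ref{local} in the Appendix shows that
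\begin{equation}\label{test}
\frac1M\sum_{j=1}^M\int_{\Theta^+}E_{\vartheta_j}\varphi_j(\vartheta)\,d\vartheta
\le C\Big(\frac1M+Mr\sqrt{nKR}\Big)
\end{equation}
whenever the $\varphi_j(\vartheta)\ge0$ have sum at most one and depend only on the covariates and the active responses. If they may depend on all responses, \eqref{test} holds with $KR$ replaced by one.

\begin{proof}[Proof of Theorem \ref{lower}]
Take $h=n^{-1/2}$ in cases (i) and (ii), and put $y=1/(Kh)$. Suppose first that $y\ge1$. Set
\[
R=hy^{1/3},\qquad r=cn^{-1/2}y^{1/3},\qquad c\le1/(6M).
\]
Then $6Mr\le R$ and, since $y\le\sqrt n$, also $2Mr\le1$. As $KR=y^{-2/3}$, the right side of \eqref{test} is $C(M^{-1}+Mc)$.

In case (i), let $\cM_B$ be the set of maximizers of $Q_n$ over $B\cap\Theta$. Take $\varphi_j=\vol(\cM_B\cap B_j)/\vol(\cM_B)$, or zero if $B\cap\Theta$ is empty. These depend only on active responses. If a global maximizer lies in $B_j$, then $\cM_B$ is the set of global maximizers in $B$. Hence the conditional probability that $\hat\theta_n\in B_j$ is at most $\varphi_j$. Substituting $\theta_0=\vartheta_j$ in the $j$th integral of \eqref{test} gives
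\begin{equation}\label{first}
\int_\Theta P_{\theta_0}(\mathrm{err}_n<r)\,d\theta_0\le C(M^{-1}+Mc).
\end{equation}

In cases (ii) and (iii), obtain $Q^\circ(t)$ from $Q_n(t)-Q_n(\vartheta)$ by integrating out the inactive responses under $P_\vartheta$, given the covariates. The remainder
\[
\Delta(t)=Q_n(t)-Q_n(\vartheta)-Q^\circ(t)
\]
vanishes for $|t-\vartheta|\le R$. Let $|t-\vartheta|=s>R$. By \eqref{inactive}, changing one inactive response changes $Q_n(t)-Q_n(\vartheta)$ by at most $Cs^2/(nKR^2)$. By the Efron--Stein inequality, its standard deviation given the covariates and active responses is at most $Cn^{-1/2}s^2/(KR^2)$. The conditional laws of $Y_i$ under $\vartheta$ and $\vartheta_j$ differ by at most $CMr|Z_i|$ in total variation. Switching these laws one at a time changes the conditional mean by at most $CMr(n^{-1}\sum_i|Z_i|)s^2/(KR^2)$. Thus
\[
E_{\vartheta_j}|\Delta(t)|\le C(Mr+n^{-1/2})\frac{s^2}{KR^2}.
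\]

Let $\tilde\Delta$ and $\tilde Q^\circ$ be the convolutions of $\Delta$ and $Q^\circ$ with the $N(0,h^2S)$ density. For $\theta\in B$ and $s>R$ we have $|\theta-t|\ge s/2$. The gradient of that density at $\theta-t$ is therefore at most $Ch^{-d-1}\exp(-2c_0s^2/h^2)$. Integration over $t$ yields
\[
E_{\vartheta_j}\sup_B|\nabla\tilde\Delta|\le C(Mr+n^{-1/2})\frac h{KR^2}\exp(-c_0R^2/h^2).
\]
The expected oscillation of $\tilde\Delta$ on $B$ is at most $6Mr$ times this, and hence at most $Cn^{-1}y\exp(-c_0y^{2/3})$.

Let $\varphi_j$ indicate that the supremum of $\tilde Q^\circ$ over $B_j\cap\Theta$ is strictly larger than that over every other $B_l\cap\Theta$. If $\theta_0=\vartheta_j$, $\mathrm{err}_n<r$, and $\tilde\Delta$ oscillates by less than $\delta$ on $B$, then $\varphi_j=1$. Since $\delta=n^{-1}\exp(-y^{1/2})$, Markov's inequality and \eqref{test} give
\begin{equation}\label{second}
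\int_\Theta P_{\theta_0}(\mathrm{err}_n<r)\,d\theta_0\le C\{M^{-1}+Mc+y\exp(y^{1/2}-c_0y^{2/3})\}.
\end{equation}
Choose $M$ large, then $c$ small, and then $y_0\ge1$ large. Both \eqref{first} and \eqref{second} are then at most $\alpha$ for $y\ge y_0$. This proves (iii). It also proves (i) and (ii) for $n^{1/5}\le K\le\sqrt n/y_0$, where $n^{-1/2}y^{1/3}=\rho(n,K)$.

If $K>\sqrt n/y_0$, then $\rho(n,K)\le Cn^{-1/2}$. Let $\varphi_j$ be the conditional probability that $\hat\theta_n\in B_j$ in case (i), and the indicator that $\cM_n(S,\delta)\subset B_j$ in case (ii). The version of \eqref{test} with all responses gives the bound $C(M^{-1}+Mr\sqrt n)$, which suffices.

Finally let $K<n^{1/5}$ and $r=cK^{-2}$, with $M\ge2$ and $Mc$ less than half the side of $\Theta$. Put
\[
R'=Mr+\{2\|S\|\log(1/\delta)/n\}^{1/2}.
\]
There are fewer than $K^2$ distinct hyperplanes. The points of $\Theta$ within $R'$ of one of them have volume at most $CK^2R'\le C(Mc+n^{-1/40})$. For any other $\theta_0$, the function $Q_n$ is constant on the ball of radius $Mr$ about $\theta_0$. In case (i) this gives $P_{\theta_0}(\mathrm{err}_n<r)\le(2/M)^d$, conditionally on the covariates. In case (ii), the normal tail bound shows that $\tilde Q_n$ oscillates by at most $\delta/2$ on that ball. If $\mathrm{err}_n<r$, the supremum over $\Theta$ would be approached within the ball. Its whole intersection with $\Theta$ would then lie in $\cM_n(S,\delta)$, a contradiction. Taking $M$ large and $c$ small finishes the proof.
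\end{proof}

\begin{proof}[Proof of Theorem \ref{necessary}]
Suppose $K\le K_0\sqrt n$ along a subsequence, and restrict attention to it. By tightness there are $a>0$ and a set $\Theta_0$ of outer measure $v_0>0$ on which \eqref{quad} holds and
\[
\liminf_nP_{\theta_0}(|A^{-1}W_n|<a/2)\ge1/2.
\]
Fix $M$ and $\eta>0$, and put $r=a/\sqrt n$ and $R=\eta/\sqrt n$. Choose a finite subset $\mathcal U$ of the unit ball on which quadratic interpolation has a unique solution. Interpolate $Q_n(t)-Q_n(\vartheta)$ at the points $t\in\vartheta+R\,\mathcal U$. Let $\check\theta(\vartheta)$ be the stationary point of the resulting quadratic, or $\vartheta$ if its Hessian is singular. This statistic uses only active responses.

Let $\theta_0\in\Theta_0$ and $\vartheta=\theta_0-2jr\iota$. The interpolation points have the form $\theta_0+u/\sqrt n$ for finitely many fixed $u$. Interpolation is linear and reproduces quadratics, so \eqref{quad} gives
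\[
\sqrt n\{\check\theta(\vartheta)-\theta_0\}=-A^{-1}W_n+o_p(1).
\]
Apply \eqref{test} with $\varphi_j=I[\check\theta(\vartheta)\in B_j]$. By Fatou's lemma,
\[
v_0/2\le C\{M^{-1}+Ma(K_0\eta)^{1/2}\}.
\]
This is false if $M$ is large and $\eta$ is then taken small.
\end{proof}

We prove the remaining results in a setting that also covers the grids of Section 3. There are $L\to\infty$ groups of size $N$, with $n=LN$. The group covariates $\xi_1,\dots,\xi_L$ are i.i.d.\ and uniformly bounded, with a law that may depend on $n$. Let $\zeta_k$ be the first $d$ components of $\xi_k$, and let $T_k=\xi_k'\beta_0$. We require a coupling with a vector $(\zeta^\circ,T^\circ)$ of density $g_n$, and constants $\epsilon_n\to0$, such that
\begin{equation}\label{couple}
|\zeta_1-\zeta^\circ|\le\epsilon_n,\qquad\sqrt n\,|T_1-T^\circ|\le\epsilon_n,\qquad\|g_n-g_0\|_\infty\to0.
\end{equation}
The grouped design satisfies this with $L=K$ and $\epsilon_n=0$.

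Let $\cO_k$ consist of $\xi_k$ and the errors of group $k$. Let $\bar e_k$ be the average of $e_i$ over that group, and $U_{kl}$ the average of $H_{ij}$ over $i$ in group $k$ and $j$ in group $l$. With $\zeta_{kl}=\zeta_k-\zeta_l$ and $T_{kl}=T_k-T_l$, put
\begin{gather*}
\chi_t(w,v)=\sgn(v+w't)-\sgn v,\qquad
\kappa_t(\cO_k,\cO_l)=\tfrac14U_{kl}\,\chi_t(\zeta_{kl},T_{kl}),\\
\Gamma(t)=\frac1{L(L-1)}\sum_{k\ne l}\kappa_t(\cO_k,\cO_l).
\end{gather*}
Then $Q_n(\theta_0+t)-Q_n(\theta_0)=c_n\Gamma(t)$, where $c_n=(n-N)/(n-1)\to1$. Write the Hoeffding decomposition over groups as $\Gamma=\gamma+\Gamma_1+\Gamma_2$, with mean $\gamma$, linear part $\Gamma_1$ and degenerate part $\Gamma_2$. Let $\tilde\Gamma$ be the smoothed version of $\Gamma$.

Assumption 1 makes $f$ bounded and $f'$ integrable. Hence $\psi(v)=E\sgn(v+\varepsilon_1-\varepsilon_2)$ is odd and nondecreasing, has a bounded Lipschitz derivative, and satisfies $\psi'(0)=2\int f^2$. By the bounded differences inequality,
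\begin{equation}\label{moments}
E(U_{12}\mid\xi)=\psi(T_{12}),\qquad E(|U_{12}|^j\mid\xi)\le C(T_{12}^2+N^{-1})^{j/2},\quad j=2,4.
\end{equation}
Direct integration gives
\begin{equation}\label{integrals}
\int\chi_u\,dv=2w'u,\qquad\int v\chi_u\,dv=-(w'u)^2,\qquad\int(\chi_u-\chi_{\tilde u})^2dv=4|w'(u-\tilde u)|.
\end{equation}
The $e_i$ are uniform on $[-1,1]$, and $n^{-1}\sum_ib(X_i)^{\otimes2}\convP3V$. The central limit theorem, applied given the covariates, shows that $W_n\convL N(0,V)$.

\begin{proof}[Proof of Theorem \ref{upper}]
Part (i) is contained in Lemma \ref{localize}. That lemma also shows that exact maximizers exist with probability tending to one whenever the bandwidth is $o_p(1)$.

We prove (ii) under \eqref{couple} and $L/\sqrt n\to\infty$. Lemma \ref{sandwich} applies with $h=n^{-1/2}$, because $Nh^2=1/L$. It gives \eqref{quad} locally uniformly in $u$. The quadratic bound in Lemma \ref{localize} allows us to convolve this expansion:
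\[
n\tilde\Gamma(u/\sqrt n)=u'W_n+\tfrac12u'Au+\tfrac12\operatorname{tr}(A\Sigma)+o_p(1),
\]
uniformly over bounded $u$ and $\Sigma$. By the same lemma, the maximizing $u$ is $O_p(1)$. It therefore equals $-A^{-1}W_n+o_p(1)$, uniformly over bounded $\Sigma$.

Let $\mathcal S$ be a compact convex set of positive definite matrices containing $I$ and a neighborhood of $D$. By Lemma \ref{sandwich}, the map $\Sigma\mapsto\hat D_n(\hat\theta_n,\Sigma)$ tends to $D$ and its derivative tends to zero, uniformly on $\mathcal S$ in probability. With probability tending to one it is a contraction of $\mathcal S$ into itself. The claims about Algorithm 1 follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cube}]
Put $r=(nK)^{-1/3}$. Then $r\asymp\rho(n,K)$ and
\[
K^2Nr^3=1,\qquad Kr\to\lambda^{2/3},\qquad K^2r\to\infty,\qquad Nr^2\to0,\qquad N\to\infty.
\]
We show that, for uniform convergence on compact sets,
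\begin{equation}\label{process}
r^{-2}\Gamma(ru)\convL\tfrac12u'Au+\lambda^{1/3}u'W+\mathbb B(u),
\end{equation}
where $W\sim N(0,V)$ is independent of $\mathbb B$. Fix $a$ and let $|u|\le a$.

\emph{Finite-dimensional laws.} Write $\chi_{kl}(u)=\chi_{ru}(\zeta_{kl},T_{kl})$. Join groups $k$ and $l$ by an edge if $|T_{kl}|\le Cr$, with $C$ so large that $\chi_{kl}(u)$ vanishes off the edges. For fixed $j\ge2$, the expected number of connected sets of $j$ groups is
\begin{equation}\label{count}
O(K^jr^{j-1})=O(K^2r).
\end{equation}
The two-sample Hoeffding decomposition and the Lipschitz property of $F$ give
\[
U_{kl}=\psi(T_{kl})+\bar e_k-\bar e_l+\varrho_{kl}.
\]
Given the covariates, $\varrho_{kl}$ is centered, and on an edge its variance is $O(r^2/N+N^{-2})=o(1/N)$. The remainders of disjoint pairs are conditionally independent. By \eqref{count}, their contribution to $\Gamma(ru)$ has variance $K^{-4}O(K^2r)\,o(1/N)=o(r^4)$.

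The terms $\psi(T_{kl})$ contribute a U-statistic with mean $\gamma(ru)$ and variance $O(r^4/K+r^3/K^2)=o(r^4)$. Using Lemma \ref{population}(ii) and the antisymmetry of $\chi_{kl}$, we obtain
\[
r^{-2}\Gamma(ru)=\tfrac12u'Au+\frac1{2K(K-1)r^2}\sum_k\bar e_kJ_k(u)+o_p(1),\qquad J_k(u)=\sum_{l\ne k}\chi_{kl}(u).
\]
The $\bar e_k$ are i.i.d.\ and independent of the covariates, with variance $1/(3N)$ and fourth moment $O(N^{-2})$. The middle term therefore has conditional covariance
\[
\frac{1+o(1)}{12K^2r}\sum_kJ_k(u)J_k(\tilde u).
\]
Expand the product and separate the terms with equal and with distinct second indices. By Lemma \ref{population}(ii) and its proof, the expectation tends to
\[
\frac1{12}\iint\chi_u\chi_{\tilde u}\,p(w)\,dv\,dw+\lambda^{2/3}u'V\tilde u.
\]
By \eqref{integrals}, this is the covariance required in \eqref{process}. Both $\operatorname{Var}\{\sum_kJ_k(u)J_k(\tilde u)\}$ and $E\sum_kJ_k(u)^4$ involve only connected sets of at most five groups. By \eqref{count} they are $O(K^2r)=o\{(K^2r)^2\}$. The first bound gives convergence in probability of the conditional covariance. The second gives Lyapunov's condition.

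\emph{Equicontinuity.} Lemmas \ref{population}(ii) and \ref{fluct}(ii) handle $\gamma$ and $\Gamma_1$. For $\Gamma_2$, consider the kernels $\kappa_{ru}-\kappa_{r\tilde u}$ with $|u|,|\tilde u|\le a$ and $|u-\tilde u|\le\eta\le1$. By \eqref{moments}, they have an envelope with second moment at most $Cr/N$. Each is also bounded by one of the functions
\[
G^{(j)}=|U_{12}|\,I[|T_{12}+r\zeta_{12}'u_j|\le Cr\eta],
\]
where $\{u_j\}$ is a finite $\eta$-net. The U-statistic with kernel $(G^{(j)})^2$ has mean at most $Cr\eta/N$. Its variance is at most $C(r^2/K+r/K^2)/N^2=o(r^2/N^2)$. The maximum of these statistics thus has mean at most $C\{\eta+o(1)\}r/N$. Lemma \ref{maximal} now gives
\[
r^{-2}E\sup|\Gamma_2(ru)-\Gamma_2(r\tilde u)|\le\frac C{Kr^2}\Big(\frac rN\Big)^{1/2}\{\eta+o(1)\}^{1/4}=C\{\eta+o(1)\}^{1/4}.
\]
This proves \eqref{process}.

\emph{The maximizer.} By equicontinuity and the quadratic bound in Lemma \ref{localize}, smoothing at bandwidth $o_p(r)$ changes the left side of \eqref{process} by $o_p(1)$ on compact sets. That lemma also gives $\tilde\theta_n-\theta_0=O_p(r)$. By the argmax theorem (Kim and Pollard, 1990, Theorem 2.7), $r^{-1}(\tilde\theta_n-\theta_0)$ converges in law to the maximizer of the limit process. Complete the square about $u=-\lambda^{1/3}A^{-1}W$. Since $\mathbb B$ has stationary increments, the maximizer is this point plus an independent copy of $\mathcal C$.
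\end{proof}

\begin{proof}[Proof of Corollary \ref{self}]
On any ray from the origin, $\mathbb B$ is a nondegenerate Brownian motion. Thus $\mathbb B(u)+u'Au/2$ takes positive values almost surely, and the limit in Theorem \ref{cube} has no atom at zero. If the corollary failed, then along a subsequence and for some $a_n\to0$, the displayed event with $a=a_n$ would have probability bounded away from zero. Off that event, replace the smoothing matrix by zero and the estimator by an MRCE. Theorem \ref{cube} applies to the modified estimator, whose limit would have an atom at zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wide}]
We have $Nh^2=nh^3/(Kh)\to0$ and $\rho(n,K)=O(h)$. Lemma \ref{localize} gives $\tilde\theta_n-\theta_0=O_p(h)$. Lemma \ref{sandwich} then gives consistency of the sandwich and, on integrating the Hessian,
\[
0=\nabla\tilde\Gamma(0)+\{A+o_p(1)\}(\tilde\theta_n-\theta_0).
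\]
With $\phi_S$ the $N(0,S)$ density,
\[
\nabla\tilde\Gamma(0)=-h^{-1}\int\Gamma(hu)\nabla\phi_S(u)\,du.
\]
We treat the three parts of $\Gamma$ separately. The density of $(\zeta_{12},T_{12})$ and the function $\psi'$ are Lipschitz, so \eqref{integrals} gives $\gamma(t)=t'At/2+O(|t|^3)$. The quadratic term integrates to zero, and $\gamma$ contributes $O(h^2)=o(n^{-1/2})$. By Lemma \ref{fluct}(i), $\Gamma_2$ contributes
\[
O_p\big[n^{-1/2}\{(Kh)^{-1/2}+(nh^3)^{1/2}/(Kh)\}\big]=o_p(n^{-1/2}).
\]
The same lemma gives $E|\Gamma_1(hu)|\le Chn^{-1/2}(1+|u|^2)$. By Lemma \ref{fluct}(ii) and dominated convergence, $\Gamma_1$ contributes $n^{-1/2}\{W_n+o_p(1)\}$. Hence $\sqrt n(\tilde\theta_n-\theta_0)=-A^{-1}W_n+o_p(1)$.
\end{proof}

\section{Extensions}

\subsection{Covariates on a grid}

In the grouped design every covariate takes $K$ different values. Far fewer values per covariate can be enough. In the \emph{grid design}, the $X_i$ are i.i.d.\ on $m^{-1}\Z^{d+1}$, with probabilities proportional to $g$ and $m=m_n\to\infty$. The support has $K\asymp m^{d+1}$ points. Define
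\[
\Lambda_n(\theta)=\min_{q=1,2,\dots}\max\big\{m\dist(q\theta,\Z^d),\ qm/\sqrt n\big\}.
\]
Recall that $\theta$ is badly approximable if $\inf_qq^{1/d}\dist(q\theta,\Z^d)>0$.

\begin{thm}\label{grid}
Consider the grid design under Assumptions 1 and 3.
\begin{enumerate}
\item[(i)] If $\Lambda_n(\theta_0)\to\infty$, all conclusions of Theorem \ref{upper}(ii) hold.
\item[(ii)] If $m^{d+1}/\sqrt n\to\infty$, then $\Lambda_n\to\infty$ in Lebesgue measure on $\Theta$, and at every badly approximable point. If $m/\sqrt n\to\infty$, then $\Lambda_n\to\infty$ everywhere.
\item[(iii)] If $\theta_0$ has rational coordinates, then \eqref{quad} holds if and only if $m/\sqrt n\to\infty$.
\end{enumerate}
\end{thm}

Together with Theorem \ref{necessary}, this puts the critical number of levels per covariate at $n^{1/(2d+2)}$ for typical coefficients, and at $n^{1/2}$ for rational ones.

\begin{proof}
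(i) We verify \eqref{couple} with $L=n$ and $N=1$. The vector $(\zeta_1,\sqrt nT_1)$ lies in the lattice
\[
\big\{\big(k/m,\ \sqrt n(k'\theta_0+j)/m\big):k\in\Z^d,\ j\in\Z\big\}.
\]
Its dual lattice is
\[
\big\{\big(m(l-q\theta_0),\ qm/\sqrt n\big):l\in\Z^d,\ q\in\Z\big\},
\]
in which every nonzero vector has length at least $\min\{m,\Lambda_n(\theta_0)\}$. By the transference theorem (Banaszczyk, 1993), the covering radius of a lattice times the length of the shortest nonzero dual vector is bounded by a constant depending only on the dimension. Hence the covering radius $\epsilon_n$ tends to zero.

Define $(\zeta^\circ,\sqrt nT^\circ)$ by adding to $(\zeta_1,\sqrt nT_1)$ an independent uniform point of the Voronoi cell. In the coordinates $(\zeta,T)$, the cells have volume $m^{-d-1}$ and diameter at most $2\epsilon_n$. On each cell, $g_n$ is the value of $g_0$ at the center divided by $m^{-d-1}\sum_xg(x)$, where the sum runs over the grid. This divisor tends to one, so \eqref{couple} holds. The proof of Theorem \ref{upper}(ii) now applies.

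(ii) If $\Lambda_n(\theta)\le a$, then $\dist(q\theta,\Z^d)\le a/m$ for some $q\le a\sqrt n/m$. Each $q$ accounts for a subset of $\Theta$ of volume at most $C(a/m)^d$. Therefore
\[
\vol\{\theta\in\Theta:\Lambda_n(\theta)\le a\}\le Ca^{d+1}\sqrt n/m^{d+1}.
\]
For badly approximable $\theta$, multiply the $d$th power of the first entry of the maximum by the second entry. This gives $\Lambda_n(\theta)^{d+1}\ge c_0m^{d+1}/\sqrt n$. For every $\theta$, $\Lambda_n(\theta)\ge m/\sqrt n$.

(iii) Sufficiency follows from (i) and (ii). If $q\theta_0\in\Z^d$, each $X_{ij}'\beta_0$ is a multiple of $1/(qm)$. The $Z_{ij}$ are bounded, so $Q_n(\theta_0+s\iota)$ is constant for $0<s<c_0/m$. Suppose $m=O(\sqrt n)$ along a subsequence. For a small fixed $\eta>0$, the left side of \eqref{quad} then has second difference zero at $u=\eta\iota,2\eta\iota,3\eta\iota$. The second difference of the right side tends to $\eta^2\iota'A\iota<0$.
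\end{proof}

\subsection{Censoring and other pairwise criteria}

Let $O_i$ be a function of the covariates, of $Y_i$ and of an auxiliary variable, such as a censoring time. Given the covariates, suppose that the auxiliary variables are independent of each other and of the errors, with laws free of $\theta_0$. Replace $H_{ij}$ in $Q_n$ by any function of $O_i$, $O_j$ and the covariates that is bounded in absolute value by one.

Theorems \ref{lower} and \ref{necessary} remain true. Their proofs use only this bound, the conditional independence of the observations, and the Hellinger bound in Lemma \ref{local}. Passing from $Y_i$ to $O_i$ cannot increase a Hellinger distance. The lower bounds thus cover the partial rank correlation of Khan and Tamer (2007) and its smoothing by Zhang et al.\ (2013). They also cover bounded pair weights that depend on the design, and the monotone rank estimator of Cavanagh and Sherman (1998) with a fixed bounded score.

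\section{Discussion}

At bandwidth $n^{-1/2}$, the smoothed rank correlation compares a design point only with those whose index lies within about $n^{-1/2}$ of its own. When $K=o(\sqrt n)$, most design points have no such neighbor, and their responses go unused near the maximum. Theorems \ref{lower} and \ref{necessary} show that no placement of the points avoids this for most coefficients. Theorems \ref{upper} and \ref{grid} show that slightly more than $\sqrt n$ points can be enough.

The lower bounds concern the criterion and not the model. They hold even if $H$ and $f$ are known. They are averaged over $\theta_0$, and for the smoothed criterion they refer to near-maximizers at a deterministic bandwidth. Exact smoothed maximizers and data-dependent bandwidths are covered for the grouped design by Theorem \ref{cube} and Corollary \ref{self}. Throughout, \eqref{model} holds for the recorded covariates, so the bias caused by rounding a continuous covariate is a separate matter.

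We have not determined the limiting coverage of the intervals from Algorithm 1 when $K=O(\sqrt n)$. Nor have we determined whether bandwidths wider than $n^{-1/3}$ can give root-$n$ inference in the grouped design when $K=O(n^{1/3})$.

\appendix
\section{Lemmas and Proofs}

\begin{lemma}\label{local}
Under Assumptions 1 and 2, inequality \eqref{test} and its version with all responses hold, with $C$ independent of $M$, $r$ and $R$.
\end{lemma}

\begin{proof}
Condition on the covariates. The points of $\Theta^+$ within distance $s$ of a given hyperplane have volume at most $Cs$. Hence $\int_{\Theta^+}\nu_i(s)\,d\vartheta\le Cs$. For fixed $i$ there are fewer than $K$ distinct $\Pi_{ij}$, so the set where $\nu_i(R)>0$ has volume at most $CKR$. If the second condition in \eqref{inactive} fails, then $\nu_i(2^{k+1}R)>4^k/K$ for some integer $k\ge0$. By Markov's inequality this occurs on a set of volume at most $\sum_kC2^{-k}KR$. Consequently
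\begin{equation}\label{active}
E\int_{\Theta^+}\sum_{i\in\cI(\vartheta,R)}|Z_i|^2\,d\vartheta\le CnKR.
\end{equation}

The Cauchy--Schwarz inequality gives $\int\{f^{1/2}(x-a)-f^{1/2}(x)\}^2dx\le I_fa^2/4$. Squared Hellinger distances are subadditive over products and do not increase when $H$ is applied. The laws of $(Y_i)_{i\in\cI}$ under $\vartheta$ and $\vartheta_j$ are therefore within $Mr(I_f\sum_{i\in\cI}|Z_i|^2)^{1/2}$ in total variation. Since $\sum_jE_\vartheta\varphi_j\le1$,
\[
\frac1M\sum_jE_{\vartheta_j}(\varphi_j\mid X)\le\frac1M+Mr\Big(I_f\sum_{i\in\cI}|Z_i|^2\Big)^{1/2}.
\]
Integrate, and use Jensen's inequality and \eqref{active}. For the version with all responses, replace $\cI$ by $\{1,\dots,n\}$.
\end{proof}

The next lemma is a standard maximal inequality of the kind given by Nolan and Pollard (1987). Let $\U$ denote the U-statistic average over $L$ i.i.d.\ variables, and $\pi_k$ the Hoeffding projection of order $k$. Call a class with envelope $G$ \emph{polynomial} if its $L^2(\mu)$ covering number at radius $x\|G\|_{\mu,2}$ is at most $(a/x)^v$, for $0<x\le1$ and all finitely supported $\mu$. In our applications $a$ and $v$ depend only on $d$.

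\begin{lemma}\label{maximal}
Let $k\in\{1,2\}$. For a polynomial class of symmetric kernels $\kappa$ of order $k$ that contains zero and has envelope $G$,
\[
E\sup_\kappa|\U\pi_k\kappa|\le C_{a,v}\,L^{-k/2}(EG^2)^{1/4}\Big(E\sup_\kappa\U\kappa^2\Big)^{1/4}.
\]
\end{lemma}

\begin{proof}
Put $\hat G^2=\U G^2$ and $\hat\sigma^2=\sup\U\kappa^2$. Randomization and the entropy bound for Rademacher chaos (de la Pe\~na and Gin\'e, 1999, Sections 3.5 and 5.1) bound the left side by
\[
CL^{-k/2}E\int_0^{\hat\sigma}\{1+\log(a\hat G/x)\}^{k/2}dx.
\]
The integrand is at most $C(\hat G/x)^{1/2}$, so the integral is at most $C(\hat G\hat\sigma)^{1/2}$. Apply H\"older's inequality.
\end{proof}

The remaining lemmas assume \eqref{couple} and Assumptions 1 and 3, with $n$ large. Put $t_0=1+\operatorname{diam}\Theta$.

\begin{lemma}\label{population}
\begin{enumerate}
\item[(i)] $\sup_aP(|T_1-a|\le r)\le Cr$ for $r\ge n^{-1/2}$, and $|\gamma(t)|\le C(|t|^2+n^{-1})$.
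\item[(ii)] If $r\to0$ and $\liminf\sqrt n\,r>0$, then, uniformly over bounded $u$ and $x$,
\[
r^{-2}\gamma(ru)\to\tfrac12u'Au,\qquad\frac1{2r}E\chi_{ru}(z-\zeta_1,\ x'\beta_0-T_1)\to u'b(x).
\]
\item[(iii)] $\gamma\le0$ everywhere, and $\gamma(t)\le-c_0|t|^2$ for $n^{-1/2}\le|t|\le t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $T^\circ$ is bounded and $|T_1-T^\circ|\le n^{-1/2}$, which gives the first claim. We have $\gamma(t)=\frac14E\{\psi(T_{12})\chi_t(\zeta_{12},T_{12})\}$, and the integrand vanishes unless $|T_{12}|\le C|t|$. This gives the second claim.

For (ii), it suffices to consider sequences $(u_n,x_n)\to(u,x)$. The law of $(z_n-\zeta^\circ,(x_n'\beta_0-T^\circ)/r)$, divided by $r$, has density $g_n(z_n-w,x_n'\beta_0-rv)$. It converges vaguely to $g_0(z-w,x'\beta_0)\,dw\,dv$. Replacing $(\zeta^\circ,T^\circ)$ by $(\zeta_1,T_1)$ moves each point by $O(\epsilon_n)$, which preserves the limit. In the same way, the law of $(\zeta_{12},T_{12}/r)$, divided by $r$, converges vaguely to $p(w)\,dw\,dv$.

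Now $\chi_{ru}(w,rv)=\chi_u(w,v)$ and $\psi(rv)/r\to\psi'(0)v$. For bounded $w$, the integrands are bounded and supported in a fixed compact set. They converge locally uniformly off two hyperplanes, which are null sets for the limits. Thus (ii) follows from \eqref{integrals}.

For (iii), note that $\psi(v)\chi_t(w,v)\le0$. If the quadratic bound failed, there would be a subsequence with $t_n\to t$, $|t_n|\ge n^{-1/2}$ and $\gamma(t_n)/|t_n|^2\to0$. If $t=0$, this contradicts (ii) with $r=|t_n|$. If $t\ne0$, then $\gamma(t_n)$ tends to the value of $\gamma(t)$ computed under $g_0$. That value is negative. Indeed, the integrand is negative on an open cone, and the density of $(\zeta_{12},T_{12})$ under $g_0$ is positive near the origin.
\end{proof}

\begin{lemma}\label{fluct}
\begin{enumerate}
\item[(i)] For $r\ge n^{-1/2}$,
\[
E\sup_{|t|\le r}|\Gamma_1(t)|\le C\Big(\frac r{\sqrt n}+\frac{r^2}{\sqrt L}\Big),\qquad
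E\sup_{|t|\le r}|\Gamma_2(t)|\le C\Big(\sqrt{\frac r{nL}}+\frac{r^{3/2}}L\Big).
\]
\item[(ii)] If $Nr^2\to0$ and $\liminf\sqrt n\,r>0$, then for every fixed $a$,
\[
E\sup_{|u|\le a}|\Gamma_1(ru)-ru'W_n/\sqrt n|=o(r/\sqrt n).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The class $\{\kappa_t:|t|\le r\}$ has envelope $G_r=|U_{12}|I[|T_{12}|\le Cr]$. Its members are a fixed function times differences of signs of linear forms. It therefore has polynomial covering numbers in $L^1$ and $L^2$ of any finite measure. By \eqref{moments} and Lemma \ref{population}(i), $EG_r^2\le Cr(r^2+N^{-1})$. Lemma \ref{maximal} with $k=2$ gives the bound on $\Gamma_2$.

Write $P\kappa=E(\kappa\mid\cO_1)$. The projected class is polynomial with envelope $PG_r$, as in Chen and Kato (2020). To see this, note that
\[
\int(P\kappa_t-P\kappa_s)^2d\mu\le2\iint|\kappa_t-\kappa_s|\,PG_r\,dP\,d\mu,
\]
and use an $L^1$ cover for the measure $(PG_r\,d\mu)\otimes P$. By the conditional Cauchy--Schwarz inequality,
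\[
E(PG_r)^2\le Cr\,EG_r^2\le Cr^2(r^2+N^{-1}).
\]
Lemma \ref{maximal} with $k=1$ completes (i).

For (ii), $E(U_{12}\mid\cO_1,\xi_2)$ is the average of $2F(T_{12}+\varepsilon_i)-1$ over group 1. It equals $\bar e_1+O(|T_{12}|)$. Lemma \ref{population} then gives
\[
\sup_{|u|\le a}|2P\kappa_{ru}-r\bar e_1u'b(\xi_1)|\le o(r)|\bar e_1|+Cr^2,
\]
where $o(r)$ is deterministic. The right side has second moment $o(r^2/N)$. The functions on the left form a polynomial class relative to an envelope with second moment $O(r^2/N)$. Their centered empirical averages are $\Gamma_1(ru)-ru'W_n/\sqrt n$. Apply Lemma \ref{maximal} with $k=1$.
\end{proof}

\begin{lemma}\label{localize}
Let $\rho=\rho(n,L)$. There are variables $\Xi_n=O_p(1)$ such that, simultaneously for all $t$, $\Sigma$ and $\delta$,
\[
|\Gamma(t)|\le C|t|^2+\Xi_n\rho^2,\qquad
\cE_n(\Sigma,\delta)^2\le C(\Xi_n\rho^2+\|\Sigma\|/n+\delta).
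\]
Here $\cE_n$ is taken to be zero if $\cM_n$ is empty.
\end{lemma}

\begin{proof}
For $r\ge\rho$, Lemma \ref{fluct}(i) gives
\[
E\sup_{|t|\le r}|\Gamma(t)-\gamma(t)|\le Cr^2\{(\rho/r)^{1/2}+L^{-1/2}\}.
\]
Since $\rho\ge L^{-2}$, there are $O(\log L)$ dyadic radii between $\rho$ and $t_0$. Apply Markov's inequality at the radii $2^{j+1}\rho$ with $j\ge J$. For any $\eta>0$,
\[
P\Big[\sup_{|t|\le t_0}\{|\Gamma(t)-\gamma(t)|-\eta|t|^2\}>\eta4^J\rho^2\Big]\le\frac C\eta\Big(2^{-J/2}+\frac{\log L}{\sqrt L}\Big).
\]
Take $\eta$ small and use Lemma \ref{population}. For some $\Xi_n=O_p(1)$,
\[
-C|t|^2-\Xi_n\rho^2\le\Gamma(t)\le-c_0|t|^2+\Xi_n\rho^2,\qquad|t|\le t_0.
\]
As $|\Gamma|\le1/2$ everywhere, the first assertion follows.

For $t\in\Theta-\theta_0$, treating $|\omega|\le1$ and $|\omega|>1$ separately gives
\[
\Gamma(t+\omega)\le-\tfrac12c_0|t|^2+C|\omega|^2+\Xi_n\rho^2.
\]
Hence $\tilde\Gamma(t)-\tilde\Gamma(0)\le-\frac12c_0|t|^2+C\|\Sigma\|/n+2\Xi_n\rho^2$. The left side is at least $-\delta/c_n$ when $\theta_0+t\in\cM_n(\Sigma,\delta)$.
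\end{proof}

\begin{lemma}\label{sandwich}
Suppose that $h\ge n^{-1/2}$, $Lh\to\infty$ and $Nh^2\to0$. Then, locally uniformly in $u$,
\begin{equation}\label{expansion}
h^{-2}\Gamma(hu)=\tfrac12u'Au+\frac{u'W_n}{h\sqrt n}+o_p(1).
\end{equation}
At $\theta=\theta_0+hv$ and $\Sigma=nh^2S$, we have $\hat A_n\convP A$ and $\hat V_n\convP V$, and their derivatives in $S$ tend to zero in probability. These limits are uniform over bounded $v$ and compact sets of positive definite $S$.
\end{lemma}

\begin{proof}
On bounded sets of $u$, Lemma \ref{fluct}(i) gives
\[
h^{-2}\sup|\Gamma_2(hu)|=O_p\{(nh^2\cdot Lh)^{-1/2}+(L\cdot Lh)^{-1/2}\}=o_p(1).
\]
Together with Lemmas \ref{population}(ii) and \ref{fluct}(ii), this proves \eqref{expansion}. Since $\rho(n,L)=O(h)$, Lemma \ref{localize} bounds the remainder in \eqref{expansion} by $O_p(1)(1+|u|^2)$ on all of $\R^d$. Now
\[
\hat A_n=c_n\int h^{-2}\Gamma(hu)\nabla^2\phi_S(u-v)\,du.
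\]
The polynomial in \eqref{expansion} contributes exactly $c_nA$. On the stated sets of $(v,S)$, the derivatives of $\phi_S(u-v)$ that occur are bounded by $C\exp(-c_0|u|^2)$. The remainder therefore contributes $o_p(1)$, both to $\hat A_n$ and to its derivative in $S$.

For $\hat V_n$, put $a_i(u)=h^{-1}\{Q_{ni}(\theta_0+hu)-Q_{ni}(\theta_0)\}$. If $i$ is in group $k$, then
\[
a_i(u)=\frac1{2Lh}\sum_{l\ne k}\bar H_{il}\,\chi_{hu}(\zeta_{kl},T_{kl}),
\]
where $\bar H_{il}$ averages $H_{ij}$ over $j$ in group $l$. Given $\cO_k$, the summands are i.i.d., and $E(\bar H_{il}\mid\cO_k,\xi_l)=e_i+O(|T_{kl}|)$. By Lemma \ref{population}, the conditional variance of $a_i(u)$ is at most $C(1+|u|)/(Lh)$. Its conditional mean is bounded by $C(1+|u|)$ and equals $e_iu'b(X_i)+o(1)$ for fixed $u$. Thus
\[
\Omega_n(u)^2=n^{-1}\sum_i\{a_i(u)-e_iu'b(X_i)\}^2
\]
has mean tending to zero and bounded by $C(1+|u|^2)$. It follows that $\int\Omega_n(u)\exp(-c_0|u|^2)\,du\convP0$. We also have
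\[
\nabla\tilde Q_{ni}-e_ib(X_i)=-\int\{a_i(u)-e_iu'b(X_i)\}\nabla\phi_S(u-v)\,du.
\]
By Minkowski's inequality, the left side and its derivative in $S$ have root mean square $o_p(1)$ over $i$, uniformly in $(v,S)$. Finally, $n^{-1}\sum_ie_i^2b(X_i)^{\otimes2}\convP V$.
\end{proof}

\end{document}
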